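# Quadratic VC Dimension by Making Change

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the theorem of Koiran and Sontag that, for any sigmoidal activation, networks with $O(n)$ weights can shatter $n^2$ points of the real line, and networks with $O(2^d)$ weights can shatter the cube $\{0,1\}^{2d}$. The network pays its input greedily with $3n$ coins and reports whether anything is still owed. It has two gates per layer, and the same construction proves both statements.*

## 1. INTRODUCTION

A neural network used as a classifier is fitted to finitely many labeled examples, and one wants to know how many are needed before it can be trusted on new inputs. In the probably approximately correct model of learning, this number is governed by the Vapnik–Chervonenkis (VC) dimension of the architecture [5].

For threshold networks with $w$ weights, Cover [6] and Baum and Haussler [4] bounded the VC dimension by $O(w\log w)$. Goldberg and Jerrum [7] obtained $O(w^2)$ for piecewise polynomial activations. Koiran and Sontag [9] then showed that order $w^2$ is reached with every activation that has distinct limits at $\pm\infty$ and a nonzero derivative at some point. This holds with a single real input, and also when the set to be shattered is an entire Boolean cube.

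Their proof, which develops a construction in [7], arranges the labels in an $n\times n$ table and stores each row in the digits of one weight. Four different subnetworks retrieve an entry. The first splits the input into a row index and a column index, the second fetches the row, the third extracts all its bits, and the fourth selects one bit by means of AND gates. A simulation theorem for general networks then replaces all gates by sigmoids.

The shortest version of this argument that we know is that of Bartlett, Maiorov, and Meir [3]; see also [1, Chap. 8] and [2]. It supplies the two indices as unit vectors, which removes the first subnetwork and makes the second an inner product. Extraction and selection remain, and there are $2n$ inputs, so a decoder must be put back to obtain the statements of [9]. Bit extraction also underlies the narrow networks of [11, 13], which solve the harder problem of memorizing arbitrary separated data.

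The proof given here replaces all four subnetworks by repetitions of one operation on one number: *subtract $c$ if the result is nonnegative*. The reason this suffices is that a digit can be queried by addition. If a number has only the decimal digits 0 and 1, then adding $10^{-q}$ creates a digit 2 exactly when its $q$th digit is 1. Greedy subtraction of distinct powers of ten detects a 2 without knowing where it is. Thus no index has to be carried along, and no extracted bit has to be kept or selected. The passage to sigmoids becomes a limit in a single scalar recurrence.

Several ingredients are borrowed. Storing a row in one weight comes from [7, 9]. Removing digits one at a time, and the formulas by which an activation imitates other gates, come from [9]. Carry-free digit encodings of subset sums go back to Karp [8], and the greedy solution of superincreasing subset sums is familiar from Merkle and Hellman [10]. Our contribution is the query by addition, together with a choice of coins for which the same greedy rule also decodes the input and performs that addition.

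Sections 2 and 3 contain the whole proof of the main theorem. Section 4 is a supplement, which recovers the quadratic bound of [9] for piecewise smooth activations as well. The last section has two remarks on the size of the network.

### Terminology and Definitions

We use the model of [9]. An *architecture* is a connected directed acyclic graph whose sources are the inputs and whose other nodes are *gates*. Its unique sink is the output. A gate with activation $\sigma$ and incoming values $y_1,\dots,y_k$ computes $\sigma(w_0+w_1y_1+\dots+w_ky_k)$, and it has $k+1$ *weights*. A *linear* gate has the identity as activation. A *threshold* gate has activation $H$, where $H(t)=1$ for $t\ge0$ and $H(t)=0$ for $t<0$.

Let $F_w$ be the function computed with weights $w$. A set $S$ is *shattered* if there is a number $\theta$ such that every $f:S\to\{0,1\}$ agrees on $S$ with $H(F_w-\theta)$ for some $w$. The *VC dimension* is the largest size of a shattered set.

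## 2. CHAINS OF LINEAR AND THRESHOLD GATES

Suppose that we hold one coin of each of the values $c_1>\dots>c_m>0$. To pay an amount $x\geq 0$ *greedily*, we go down the list and spend each coin that does not exceed what is still owed. The amounts owed are

$$
r_0=x,\qquad r_l=r_{l-1}-c_l\,H(r_{l-1}-c_l)\quad(1\le l\le m).\tag{1}
$$

Fix $n\ge1$ and let

$$
P=\{2n,4n,\dots,2n^2\},\qquad Q=\{1,3,\dots,2n-1\},\qquad S=P+Q.
$$

The set $S$ consists of the $n^2$ consecutive odd integers starting at $2n+1$. Each $x\in S$ is uniquely of the form $p+q$ with $p\in P$ and $q\in Q$, and $p$ is the largest element of $P\cup Q$ not exceeding $x$.

**PROPOSITION 1.** *For every $f:S\to\{0,1\}$ there are $3n$ coins, all integer multiples of $10^{1-2n}$, such that greedy payment of $x\in S$ ends with $r_{3n}=0$ if $f(x)=0$, and with $r_{3n}>0$ if $f(x)=1$.*

*Proof.* Define numbers in $[0,1/9)$ by

$$
e_q=10^{-q}\quad(q\in Q),\qquad e_p=\sum_{q\in Q}f(p+q)\,10^{-q}\quad(p\in P).
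$$

Take the $2n$ *large* coins $k-e_k$ $(k\in P\cup Q)$ and the $n$ *small* coins $e_q$ $(q\in Q)$.

The coin $k-e_k$ lies in $(k-1/9,k]$. So it fits into an amount $j+e$, with $j$ an integer and $0\le e<2/9$, exactly when $k\le j$. When $x=p+q$ is paid, the first coin spent is therefore $p-e_p$, and the second is $q-e_q$:

$$
p+q\ \longrightarrow\ q+e_p\ \longrightarrow\ e_p+e_q .
$$

After that, only small coins fit.

If $f(x)=0$, then $e_p+e_q$ is a sum of distinct small coins. Each small coin exceeds all the smaller ones together, so exactly the coins of this sum are spent, and nothing is owed. If $f(x)=1$, then $e_p+e_q$ has the digit 2 in the $q$th decimal place. It is thus not a sum of distinct small coins, and something is still owed. ■

For example, let $n=2$ and give $5,7,9,11$ the labels $1,0,0,1$. The coins are $7.999,\ 3.9,\ 2.999,\ 0.9,\ 0.1,\ 0.001$. Paying 7 gives $7\to3.1\to0.101\to0.001\to0$, whereas paying 11 gives $11\to3.001\to0.002\to0.001$.

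Put $\delta=10^{-2n}$. For $x\in S$, all the $c_l$ and $r_l$ are integer multiples of $10\delta$. Hence

$$
r_l=r_{l-1}-c_l\,H(r_{l-1}-c_l+\delta),\qquad f(x)=H(r_{3n}-\delta),\tag{2}
$$

and *no argument of $H$ in* (2) *is zero*.

**THEOREM 1.** *An architecture of linear and threshold gates with one input and $15n+2$ weights shatters the $n^2$ points of $S$.*

*Proof.* Each of the $3n$ steps of (2) takes a threshold gate with two weights and a linear gate with three. The final test takes two more weights. ■

## 3. SIGMOIDAL GATES

Call $\sigma:\mathbb R\to\mathbb R$ *sigmoidal* if it has distinct finite limits $a$ at $-\infty$ and $b$ at $+\infty$, and is differentiable at some point $x_0$ with $\sigma'(x_0)\ne0$. No monotonicity is assumed, and no continuity at any other point. The main theorem is Theorem 4 of [9], which we obtain with explicit constants.

**THEOREM 2.** *Let $\sigma$ be sigmoidal, and let $n,d\ge1$. There are architectures $\mathcal A_1$ and $\mathcal A_2$, all of whose gates have activation $\sigma$, such that*

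- *$\mathcal A_1$ has $18n+1$ weights and shatters $n^2$ points of $\mathbb R$;*
- *$\mathcal A_2$ has $18\cdot2^d+4d-1$ weights and shatters $\{0,1\}^{2d}$.*

*Proof.* We may assume $a<b$, since replacing $\sigma(t)$ by $\sigma(-t)$ only changes the signs of the weights. For $\varepsilon>0$ let

$$
\lambda_\varepsilon(t)=\frac{\sigma(x_0+\varepsilon t)-\sigma(x_0)}{\varepsilon\,\sigma'(x_0)},\qquad
h_\varepsilon(t)=\frac{\sigma(t/\varepsilon)-a}{b-a}.
$$

By the definitions of $\sigma'(x_0)$, $a$, and $b$, whenever $t_\varepsilon\to t$ as $\varepsilon\to0^+$ we have

$$
\lambda_\varepsilon(t_\varepsilon)\to t,\qquad\text{and, if } t\ne0,\qquad h_\varepsilon(t_\varepsilon)\to H(t).\tag{3}
$$

Given $f:S\to\{0,1\}$, take the coins of Proposition 1 and set

$$
r_0^\varepsilon=x,\qquad
r_l^\varepsilon=\lambda_\varepsilon(r_{l-1}^\varepsilon)-c_l\,h_\varepsilon(r_{l-1}^\varepsilon-c_l+\delta).\tag{4}
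$$

By (2), (3), and induction on $l$, we have $r_l^\varepsilon\to r_l$ for every $x\in S$. Consequently $\sigma((r_{3n}^\varepsilon-\delta)/\varepsilon)$ tends to $b$ if $f(x)=1$ and to $a$ if $f(x)=0$. This quantity is our output. Since $S$ is finite, comparing it with $\theta=(a+b)/2$ gives $f$ on all of $S$ once $\varepsilon$ is small enough.

For $1\le l\le 3n$, layer $l$ of $\mathcal A_1$ consists of the two gates

$$
\sigma(x_0+\varepsilon r_{l-1}^\varepsilon)\qquad\text{and}\qquad
\sigma\big((r_{l-1}^\varepsilon-c_l+\delta)/\varepsilon\big).
$$

By (4), $r_l^\varepsilon$ is an affine function of their outputs, so it is absorbed into the weights of the next layer, or of the output gate. The graph does not depend on $f$, and it has $4+6(3n-1)+3=18n+1$ weights.

For $\mathcal A_2$, take $n=2^d$. The affine map $u\mapsto 2n+1+\sum_{i=1}^{2d}2^iu_i$ is a bijection from $\{0,1\}^{2d}$ onto $S$. Substituting it for $x$ in the two gates of the first layer adds $2(2d-1)$ weights. ■

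## 4. OTHER GATE FUNCTIONS

Theorem 8 of [9] extends the quadratic lower bound, with inputs in $\mathbb R^2$, to piecewise $C^2$ activations outside three exceptional classes. We prove that extension here, leaving aside the separate estimates which [9] gives for the exceptions.

An activation such as $t^2$ cannot imitate $H$ with a bounded number of gates, so a second construction is needed. We use the classical fact that a sinusoid of adjustable frequency shatters powers of ten (see [12]). The cosine is computed by angle doubling, a form of the logistic iteration used in [9]. Again no bit has to be selected, and the division gates of [9] are not needed.

By a *program* we mean a sequence of steps, each of which either squares an earlier value or computes $\alpha u+\beta v+\gamma$ from earlier values $u,v$, with adjustable coefficients. Products take five steps, since $4uv=(u+v)^2-(u-v)^2$.

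**LEMMA 1.** *Let $T=\{(i,10^j):1\le i,j\le n\}$. There is a program with $O(n)$ steps such that, for every $f:T\to\{0,1\}$, some choice of coefficients makes its result negative where $f=1$ and positive where $f=0$.*

*Proof.* Let $W_i=\sum_{j=1}^n f(i,10^j)10^{-j}$. Then $10^jW_i$ is the sum of an even integer, the label $f(i,10^j)$, and a number in $[0,1/9)$. So $\cos(\pi10^jW_i)$ has the required sign and has absolute value greater than $1/2$.

Choose a polynomial $L$ of degree at most $n$ with $L(i)=\pi W_i$ for $1\le i\le n$. On input $(x,y)$, compute $t=yL(x)$ by Horner's rule in $O(n)$ steps. At $(i,10^j)$ this gives $t=\pi10^jW_i\in[0,10^n/2]$. With $m=5n$, compute next

$$
s=2^{-m}t,\qquad z_1=1-2s^2,\qquad z_{k+1}=2z_k^2-1\quad(1\le k<m).
$$

Then $s\in[0,1]$ and $z_m=\cos(2^m\arcsin s)$. Since $0\le\arcsin s-s\le s^3$ on $[0,1]$,

$$
|z_m-\cos t|\le2^ms^3=t^3/1024^n<1/8 .
$$

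Thus $z_m$ has the required sign. ■

**THEOREM 3.** *Let $\sigma$ be twice differentiable outside a finite set, and call the open intervals left by that set the pieces. Assume that $\sigma$ is nonconstant on some piece, and that no single affine function agrees with $\sigma$ on all the pieces. Then, for every $n\geq 1$, an architecture of $\sigma$-gates with $O(n)$ weights shatters $n^2$ points of $\mathbb R^2$.*

*Proof.* There is a point $x_0$ with $\sigma'(x_0)\ne0$, so $\lambda_\varepsilon$ is available. It suffices to produce, with $O(n)$ weights, an affine function $z^\varepsilon$ of at most three gates whose limit $z$ is negative where $f=1$ and positive where $f=0$. Indeed, the output gate

$$
\sigma\big(x_0-\varepsilon\sigma'(x_0)z^\varepsilon\big)=\sigma(x_0)-\varepsilon\sigma'(x_0)^2z+o(\varepsilon)
$$

can then be compared with $\theta=\sigma(x_0)$. The difference quotients below are essentially those of [9].

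Suppose first that $\sigma''(x_1)\ne0$ at a point $x_1$ of some piece. By Taylor's formula,

$$
\kappa_\varepsilon(t)=\frac{\sigma(x_1+\varepsilon t)+\sigma(x_1-\varepsilon t)-2\sigma(x_1)}{\varepsilon^2\sigma''(x_1)}
$$

satisfies $\kappa_\varepsilon(t_\varepsilon)\to t^2$ whenever $t_\varepsilon\to t$. In the program of Lemma 1, replace each $u^2$ by $\kappa_\varepsilon(u)$ and each $\alpha u+\beta v+\gamma$ by $\lambda_\varepsilon(\alpha u+\beta v+\gamma)$. By induction, every new value tends to the old one. Each is an affine function of at most two gates, so all gates have fan-in at most four, and there are $O(n)$ weights. Take $z^\varepsilon$ to be the last value.

Otherwise $\sigma$ is affine on each piece, and two adjacent pieces carry different affine functions. Let $x_1$ be their common endpoint. Write $\sigma(x_1+t)=\alpha t+\beta$ for small $t<0$ and $\sigma(x_1+t)=\alpha't+\beta'$ for small $t>0$. According as $\beta\ne\beta'$ or $\beta=\beta'$, define

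$$
h_\varepsilon(t)=\frac{\sigma(x_1+\varepsilon t)-\beta}{\beta'-\beta}
\qquad\text{or}\qquad
h_\varepsilon(t)=\frac{\sigma(x_1+\varepsilon t+\varepsilon^2)-\sigma(x_1+\varepsilon t)-\alpha\varepsilon^2}{(\alpha'-\alpha)\varepsilon^2}.
$$

Then (3) holds, and (4) is computed with at most three gates per layer. Take $z^\varepsilon=\delta-r_{3n}^\varepsilon$ and the set $S\times\{0\}$, attaching the second input with weight zero. ■

## 5. SOME REMARKS ON THE SIZE OF THE CHAIN

Two gates per layer cannot in general be reduced to one. If $\sigma$ is monotone, a network with one real input and one gate per layer, each gate reading only the preceding layer, computes a monotone function. It therefore shatters at most two points.

The number of layers can be reduced if the Boolean statement is not wanted. The coins $q-e_q$ serve only to let the shattered points be equally spaced. Omit them and use the inputs $p+e_q$, which do not depend on $f$. The first coin spent is still $p-e_p$, and it leaves $e_p+e_q$ at once. Thus $2n$ coins, and hence $12n+1$ weights in a sigmoidal network, suffice to shatter $n^2$ real points.
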